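\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage[numbers, compress]{natbib}
\usepackage{amsmath, amssymb, mathtools, amsthm, bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathrm{I}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\tr}{Tr}

\title{The Mean-Field Microcanonical Entropy Bound\\ from Gibbs' Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean-field microcanonical gradient descent generates a batch of samples by steering their average energy towards a target. H\"aggbom, Karlsmark and And\'en bounded the entropy lost along the way, up to terms of second order in the step size. We give a shorter proof, in which the Jacobian determinant is controlled by the nonnegativity of one Kullback--Leibler divergence between Gaussians. The argument needs no block Jacobian, Taylor expansion or eigenvalue estimates of traces. It also removes the error term and, to first order, improves the constant from two to the optimal value one.
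\end{abstract}

\section{Introduction}
\label{sec:intro}
A generative model $q$ should fit the true distribution $p$ without giving up the variety of its samples. The two demands appear as the two terms of the reverse Kullback--Leibler (KL) divergence
\[
    \KL(q \parallel p) = -H(q) - \E_q[\log p(X)],
\]
where $H$ is the differential entropy. When samples are produced by optimization, the fit tends to improve at the expense of the entropy, and we would like to know how much entropy a step can cost.

The microcanonical gradient descent model (MGDM) of \citet{Bruna2019} is of this kind. Given an energy function $\Phi : \R^d \to \R^K$ and a target $\alpha \in \R^K$, it starts from white noise and descends along $L = \frac12 \|\Phi - \alpha\|^2$. The mean-field version (MF--MGDM) of \citet{Haggbom2024} moves $N$ particles $\bm{x} = (x^{(1)}, \dots, x^{(N)}) \in \R^{Nd}$ together, constraining only their mean energy
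\[
    \overline{\Phi}(\bm{x}) \coloneqq \frac{1}{N} \sum\nolimits_{n=1}^N \Phi(x^{(n)}).
\]
Let $\overline{q}_t^N$ be the law of the batch after $t$ steps of size $\gamma$, and let $\beta$ and $\eta$ be Lipschitz constants of $\Phi$ and $\nabla \Phi$. Treating the descent as a normalizing flow, those authors show \citep[Theorem~4.1]{Haggbom2024} that, up to $\bigo(\gamma^2)$ terms,
\begin{equation}
    \frac{H(\overline{q}_T^N)}{Nd} \geq \frac{H(\overline{q}_0^N)}{Nd} - 2\gamma \left( \eta \sqrt{K} \sum_{t=0}^{T-1} \E_{\overline{q}_t^N} \|\overline{\Phi}(\bm{X}) - \alpha\| + \frac{K}{Nd} \beta^2 T \right).
    \label{eq:original}
\end{equation}
The factor $1/N$ in the last term is the theoretical case for using a batch.

In this work, we derive \eqref{eq:original} from Gibbs' inequality $\KL \geq 0$. The idea is to read the Jacobian of a gradient step as the precision matrix of a Gaussian vector. Gibbs' inequality then says that the step loses at most $\gamma$ times the expected curvature of the objective along this vector. That curvature is a single second derivative, and the factor $2$ in \eqref{eq:original} is simply a bound on the variance of the vector.

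After reviewing earlier proofs in Section~\ref{sec:related-work}, we describe the descent as a flow in Section~\ref{sec:flow} and state the result in Section~\ref{sec:bound}. Its scope is discussed in Section~\ref{sec:limitations}. Appendix~\ref{app:proof} contains the entire proof. Appendix~\ref{app:step-size}, on which the proof does not depend, examines the step size condition.

\section{Related work}
\label{sec:related-work}
The entropy of gradient descent iterates was tracked by change of variables in \citet{Maclaurin2015}, where the log-determinant is bounded through a second-order expansion in each eigenvalue. \citet{Clerico2022} use a similar expansion for generalization bounds, and also bound the log-determinant by the trace norm of the Hessian. Their lemma, followed by trace norm estimates for the mean-field Hessian, would be another way to remove the error term in \eqref{eq:original}. For the MGDM, an entropy rate bound was given by \citet{Bruna2019}, who divide the spectrum of the Jacobian into groups of $K$ and $d-K$ values and estimate each group. More recently, \citet{Lempereur2026} obtained an entropy bound for a different, stochastic, moment-matching dynamics.

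The closest work is the proof of \eqref{eq:original} in \citep[Appendices~A and~B]{Haggbom2024}, which is the only earlier proof we know of. There, the $Nd \times Nd$ Jacobian is computed entry by entry and arranged into a block-diagonal and a low-rank part. Its determinant is expanded in $\gamma$, the logarithm is bounded by a linear function, and the traces of the two parts are estimated through their eigenvalues. We keep the change of variables from that proof, and our two terms have the same origin in the product rule. The matrix computations and both approximations are replaced by Gibbs' inequality and a variance bound.

Proving determinant inequalities by applying information inequalities to Gaussians is a classical method \citep{Cover1988}. The instance we use is well known, and in matrix form reads $\log \det J \geq \tr(\eye - J^{-1})$. Probing a matrix with a random vector is likewise familiar from trace estimation \citep{Hutchinson1990}, and serves to estimate log-determinants numerically in \citep{Maclaurin2015, Behrmann2019}. Our contribution is the application to \eqref{eq:original}.

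\section{Entropy loss through the descent}
\label{sec:flow}

\subsection{The model}
The MF--MGDM draws $\bm{X}_0$ from a density $\overline{q}_0^N$ with finite mean and entropy, usually Gaussian white noise, and iterates $\bm{X}_{t+1} = \overline{g}(\bm{X}_t)$, where
\[
    \overline{g}(\bm{x}) \coloneqq \bm{x} - \gamma \nabla \overline{L}(\bm{x}), \qquad
    \overline{L}(\bm{x}) \coloneqq \frac{N}{2} \|\overline{\Phi}(\bm{x}) - \alpha\|^2.
\]
The choice $N=1$ gives the MGDM.

To be a normalizing flow, the descent must have invertible steps. We express this by the \emph{step size condition} that, for some $M \geq 0$,
\begin{equation}
    \nabla^2 \overline{L} \preceq M \eye \quad \text{and} \quad \gamma M < 1.
    \label{eq:step-size}
\end{equation}
This is already part of the setting of \eqref{eq:original}. The original proof begins by applying to $\overline{g}$ the flow likelihood formula of \citep[Section~3.2]{Haggbom2024}, which is stated there for small steps along a Lipschitz gradient, and \eqref{eq:step-size} is the one-sided half of that assumption. In fact, if the Jacobian $\eye - \gamma \nabla^2 \overline{L}$ is merely nonsingular everywhere for all $\gamma \in (0, \gamma_0]$, then no eigenvalue of $\nabla^2 \overline{L}$ reaches $1/\gamma_0$, so \eqref{eq:step-size} holds for $\gamma < \gamma_0$ with $M = 1/\gamma_0$. If the condition is dropped altogether, \eqref{eq:original} can fail for arbitrarily small $\gamma$ (Appendix~\ref{app:step-size}).

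\subsection{An illustrative example}
Let $K \leq d$ and $\Phi(x) = \beta \, (x_1, \dots, x_K)$, so that $\eta = 0$. A step shifts all particles by a common vector and multiplies $\overline{\Phi} - \alpha$ by $1 - \gamma\beta^2$. Whatever the value of $N$, it contracts $K$ directions of $\R^{Nd}$ by this factor and leaves the orthogonal directions unchanged. We may take $M = \beta^2$, and for $\gamma\beta^2 < 1$ the loss in entropy rate is exactly
\begin{equation}
    \frac{H(\overline{q}_0^N) - H(\overline{q}_T^N)}{Nd} = \frac{KT}{Nd} \log \frac{1}{1 - \gamma\beta^2}.
    \label{eq:linear}
\end{equation}

\section{Theoretical entropy bound}
\label{sec:bound}

\subsection{The bound}
For a general energy function, the loss is controlled as follows.

\begin{theorem}
\label{thm:bound}
Let $\Phi \in \mathrm{C}^2$, with every component $\Phi_k$ being $\beta$-Lipschitz and every gradient $\nabla \Phi_k$ being $\eta$-Lipschitz. Under the step size condition \eqref{eq:step-size}, for every $T$,
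\[
    \frac{H(\overline{q}_T^N)}{Nd} \geq \frac{H(\overline{q}_0^N)}{Nd} - \frac{\gamma}{1 - \gamma M} \left( \eta \sqrt{K} \sum_{t=0}^{T-1} \E_{\overline{q}_t^N} \|\overline{\Phi}(\bm{X}) - \alpha\| + \frac{K}{Nd} \beta^2 T \right).
\]
In particular, \eqref{eq:original} holds without any error term as soon as $\gamma M \leq 1/2$.
\end{theorem}

The admissible step size depends only on the largest curvature, whereas the expansion in \citep{Haggbom2024} needs $\gamma$ times a trace over all $Nd$ coordinates to be small. For a bounded energy, the same step size therefore works for every $N$ (Appendix~\ref{app:step-size}). We prove Theorem~\ref{thm:bound} in Appendix~\ref{app:proof}.

\subsection{An illustrative example -- revisited}
For the linear energy, Theorem~\ref{thm:bound} bounds the loss in entropy rate by
\[
    \frac{KT}{Nd} \cdot \frac{\gamma\beta^2}{1 - \gamma\beta^2}.
\]
Its ratio to the exact value \eqref{eq:linear} tends to one as $\gamma \to 0$. The prefactor $\gamma/(1 - \gamma M) = \gamma + \bigo(\gamma^2)$ is thus optimal to first order, for every $N$.

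\section{Limitations}
\label{sec:limitations}
Like \eqref{eq:original}, the theorem gives only a lower bound, and it does not say how quickly the residuals $\E\|\overline{\Phi}(\bm{X}_t) - \alpha\|$ decay. It also inherits the global Lipschitz assumptions, which exclude quadratic energies. For an unbounded nonlinear energy, the descent need not be a flow on all of $\R^{Nd}$. In that case we obtain the bound for initial laws of bounded support, including truncated white noise (Appendix~\ref{app:step-size}).

\section{Conclusions}
\label{sec:conclusions}
By Gibbs' inequality, the entropy cost of a gradient step is at most the step size times the mean curvature of the objective in one random direction. For the MF--MGDM, the product rule turns this into the bound of \citet{Haggbom2024}, with no error term and with the optimal leading constant.

\appendix

\section{Appendix -- Proof of Theorem~\ref{thm:bound}}
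\label{app:proof}
Put $c \coloneqq (1 - \gamma M)^{-1}$ and write $\partial_{\bm{v}}^2 f \coloneqq \bm{v}^\top (\nabla^2 f) \bm{v}$. By \eqref{eq:step-size}, the Jacobian $J \coloneqq \eye - \gamma \nabla^2 \overline{L}$ of $\overline{g}$ satisfies $J \succeq c^{-1} \eye$. Fix a point $\bm{x}$ and draw $\bm{V} \sim \mathcal{N}(0, J^{-1})$, which has variance at most $c$ in every unit direction. Gibbs' inequality gives
\begin{equation}
\begin{split}
    0 \leq 2 \KL\big(\mathcal{N}(0, J^{-1}) \parallel \mathcal{N}(0, \eye)\big)
    &= \log \det J + \E\big[\|\bm{V}\|^2 - \bm{V}^\top J \bm{V}\big] \\
    &= \log \det J + \gamma \, \E\big[\partial_{\bm{V}}^2 \overline{L}\big].
\end{split}
\label{eq:gibbs}
\end{equation}

Let $r \coloneqq \overline{\Phi} - \alpha$. Each $r_k$ is an average of functions of separate particles, so
\begin{equation}
    N \|\nabla r_k\|^2 = \frac{1}{N} \sum_n \|\nabla \Phi_k(x^{(n)})\|^2 \leq \beta^2,
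    \qquad
    N |\partial_{\bm{v}}^2 r_k| \leq \sum_n \eta \|v^{(n)}\|^2 = \eta \|\bm{v}\|^2.
    \label{eq:average}
\end{equation}
Apply the product rule to $\overline{L} = \frac{N}{2} \sum_k r_k^2$. Using \eqref{eq:average}, the variance bound (in particular $\E\|\bm{V}\|^2 \leq cNd$) and $\sum_k |r_k| \leq \sqrt{K}\|r\|$, we get
\begin{equation}
    \E\big[\partial_{\bm{V}}^2 \overline{L}\big]
    = N \sum_k \E\big[ r_k \, \partial_{\bm{V}}^2 r_k + (\bm{V} \cdot \nabla r_k)^2 \big]
    \leq c \big( Nd \, \eta \sqrt{K} \|r\| + K \beta^2 \big).
    \label{eq:curvature}
\end{equation}

Finally, $\overline{g}$ is injective, since integrating $J \succeq c^{-1}\eye$ along a segment gives $(\overline{g}(\bm{x}) - \overline{g}(\bm{y})) \cdot (\bm{x} - \bm{y}) \geq c^{-1}\|\bm{x} - \bm{y}\|^2$. The change of variables formula, followed by \eqref{eq:gibbs} and \eqref{eq:curvature} at each iterate, shows that almost surely
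\[
    \log \frac{\overline{q}_T^N(\bm{X}_T)}{\overline{q}_0^N(\bm{X}_0)}
    = -\sum_{t=0}^{T-1} \log \det J(\bm{X}_t)
    \leq c\gamma \sum_{t=0}^{T-1} \big( Nd \, \eta \sqrt{K} \|r(\bm{X}_t)\| + K \beta^2 \big).
\]
The left-hand side has expectation $H(\overline{q}_0^N) - H(\overline{q}_T^N)$. Taking expectations and dividing by $Nd$ proves the bound, and $c \leq 2$ when $\gamma M \leq 1/2$. \qed

\section{Appendix -- The step size condition}
\label{app:step-size}
Here we assume only the Lipschitz bounds on $\Phi$ and its gradient, and describe what can be said about \eqref{eq:original} when the descent is not known to be a flow.

\paragraph{Bounded energies}
The product rule and \eqref{eq:average} give
\begin{equation}
    \nabla^2 \overline{L}(\bm{x}) \preceq \big( \eta \sqrt{K} \|r(\bm{x})\| + K\beta^2 \big) \eye.
    \label{eq:local}
\end{equation}
If $\Phi$ is bounded, we can therefore take $M = \eta \sqrt{K} \sup \|\Phi - \alpha\| + K\beta^2$, independently of $N$.

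\paragraph{Bounded initial support}
The proof uses \eqref{eq:step-size} only on an open convex set containing the iterates. Suppose that $\|\bm{X}_0\| \leq R$ and $\gamma \leq 1$. Since $r$ and $\nabla \overline{L}$ grow at most linearly, the first $T$ iterates stay in an open ball of radius $C_1(1 + R)$, on which \eqref{eq:local} allows $M = C_2(1 + R)$. The constants $C_1, C_2 > 0$ do not depend on $R$ or $\gamma$. Hence \eqref{eq:original} holds without error term whenever $\gamma C_2 (1 + R) \leq 1/2$. For small $\gamma$, this covers Gaussian white noise conditioned on $\|\bm{X}_0\| \leq 1/(4 C_2 \gamma)$, an event whose complement has probability exponentially small in $\gamma^{-2}$.

\paragraph{A counterexample without the condition}
For unconditioned white noise, the flow assumption cannot be omitted. Take $d = K = 1$, $N = 2$ and $\alpha = 0$. Let $\chi$ be a smooth function supported in $(-\frac12, \frac12)$ and equal to one on $[-\frac14, \frac14]$. With $a_j \coloneqq 4^j$, set
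\[
    \Phi(x) \coloneqq \sum_{j \geq 1} \chi(x + j) \, h_j(x + j) + \sum_{j \geq 1} a_j \, \chi(x / a_j - 1),
    \qquad
    h_j(s) \coloneqq \sqrt{a_j^2 + a_j s^2} - a_j.
\]
The supports of the summands are disjoint and locally finite. On $[-\frac12, \frac12]$, the functions $|h_j|$, $|h_j'|$ and $|h_j''|$ are at most one. The $j$th term of the second sum and its first two derivatives are $\bigo(a_j)$, $\bigo(1)$ and $\bigo(1/a_j)$, respectively. Thus $\Phi$ is smooth, with $\Phi'$ and $\Phi''$ bounded.

On the rectangle $|x + j| \leq \frac14$, $|y/a_j - 1| \leq \frac14$, we have
\[
    \overline{L}(x, y) = \tfrac14 \big(\Phi(x) + \Phi(y)\big)^2 = \tfrac14 \big(a_j^2 + a_j (x + j)^2\big),
\]
so the step of size $\gamma_j = 2/a_j$ maps $(x, y)$ to $(-j, y)$. Then $\overline{q}_1^2$ gives positive mass to a line, and its entropy is $-\infty$, while the right-hand side of \eqref{eq:original} with $T=1$ is finite. Since $\gamma_j \to 0$, no $\bigo(\gamma^2)$ term restores the inequality. In this example the one-particle curvature $L'' = (\Phi')^2 + \Phi\Phi''$ is bounded, so the flow assumption must indeed be placed on the batch objective $\overline{L}$, as in \eqref{eq:step-size}.

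\end{document}
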